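# Global convergence of diffusion-averaging distributed EM in sensor networks with faulty transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion-averaging distributed Expectation-Maximization (DA-DEM) algorithm estimates a parameter vector over a network in which some sensors report only noise. Its convergence theorem is local and requires a condition on the Jacobian of the EM map. We prove a global theorem for the same recursion. Suppose that the regressor matrix has full column rank, the likelihood is bounded, the network mixes geometrically, and the stepsizes decrease to zero with a divergent sum. Then, from any initialization, the estimates of the parameter and of the noise variance converge to the same limit at all nodes. So do the estimates of the fault probability, unless the parameter estimate tends to zero, which can happen only if the observations are orthogonal to the regressors. The limit satisfies the first-order conditions for maximum likelihood. Among interior EM fixed points with nonzero parameter, the attractors of DA-DEM are exactly the local maxima of the likelihood. This includes maxima that violate the Jacobian condition, and we show that these exist. Finally, for observations not orthogonal to the regressors, the statistics of a variant with a small constant stepsize converge from any initialization, geometrically if the limit is an EM fixed point satisfying the Jacobian condition.

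*Keywords:* Consensus averaging, distributed estimation, expectation-maximization, global convergence, wireless sensor networks.

## 1. Introduction

A sensor whose transducer has failed may keep reporting, although its measurement contains only noise. A network that does not know which sensors have failed must therefore fit a mixture model, for which the EM algorithm [2] is the standard tool. Silva Pereira, López-Valcarce and Pagès-Zamora [1] proposed DA-DEM for this purpose. It needs one exchange between neighbors per iteration and no knowledge of the noise variance or the fault probability.

Their main result [1, Theorem 2] concerns an asymptotically stable fixed point of centralized EM whose Jacobian has spectral radius below one. For a fixed symmetric weight matrix and stepsizes $\rho/(k+\rho-1)$, DA-DEM converges to that point if it comes close enough at a late enough iteration. The theorem does not say whether this ever happens. Its authors also leave open whether a stable fixed point can have an eigenvalue of modulus one, and how DA-DEM behaves there.

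Other results on distributed EM do not settle these questions. For the same model, Andrade, Figueiredo and Xavier [3] obtain a linear rate with a constant-stepsize algorithm. Their guarantee is again local and rests on the Jacobian condition, which they verify near the true parameter with probability tending to one for Gaussian regressors. The gossip-based schemes of [4, 5] allow random communication and approach the *set* of stationary points. They use square-summable stepsizes and a hypothesis that confines the statistics to a region where the M-step is regular. Here such a hypothesis is a real restriction: if the estimated fraction of working sensors tends to zero, the matrix inverted in the M-step tends to zero as well.

We assume only that the regressors have full column rank, that the likelihood is bounded, and that the network mixes geometrically. The results are as follows.

- For any nonincreasing, vanishing, nonsummable stepsizes, every run of DA-DEM converges to a single first-order optimal point (Theorem 1). The only exception concerns the fault probability when the limiting parameter is zero, where that probability is not identifiable. No projection, genericity or statistical assumption is used. Weights may be time-varying, nonsymmetric or negative.
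- For these stepsizes the Jacobian condition is unnecessary. An interior fixed point with nonzero parameter is asymptotically stable for DA-DEM if and only if it is so for EM, and if and only if it is a local maximum (Theorem 2). Such maxima can have the eigenvalue one (Proposition 1). This answers both questions in [1].
- If the observations are not orthogonal to the regressors, a variant with a small constant stepsize has convergent statistics from every initialization. The rate is geometric when the limit is an EM fixed point satisfying the Jacobian condition (Theorem 3).

The main new estimate is a *relative* consensus bound, which remains useful as the statistics degenerate. It lets us extend the dynamics to the boundary of the parameter set and use a second Lyapunov function there. The first Lyapunov function is the likelihood, used as in Delyon, Lavielle and Moulines [6]. We also need the stationary points to be finite in number. For this we adapt the argument of Wang [8], who combined Ax's theorem [7] with curve selection to treat the critical points of homoscedastic Gaussian mixture densities; see [9, 10] for extensions. A different finiteness argument is used for population EM in [11].

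Secs. 2–4 describe the model and the algorithms. Sec. 5 contains the convergence analysis, Sec. 6 treats constant stepsizes, and Sec. 7 concludes. Proofs are in the appendices.

*Notation:* We write $\langle v_j\rangle=\frac1N\sum_{j=1}^Nv_j$ and $J=\frac1N\mathbf 1\mathbf 1^T$. For $t\in[0,1]$ we put $t^+=t$ and $t^-=1-t$, and $\nu$ ranges over $\{+,-\}$. The letter $C$ denotes positive constants that depend only on the data and on the constants in Assumption 2.

## 2. Problem statement

Node $j\in\{1,\dots,N\}$ holds a regressor $h_j\in\mathbb R^L$ and an observation modeled as
$$y_j=A_jh_j^Tx+w_j. \tag{1}$$
Here $A_j$ is Bernoulli with mean $p$, $w_j\sim\mathcal N(0,s)$, and all these variables are independent. Let $H$ be the matrix with rows $h_j^T$. The unknown is $\theta=(x,s,p)\in\Theta=\mathbb R^L\times(0,\infty)\times[0,1]$. The model serves only to define the likelihood: below, $(y,H)$ is a fixed data set.

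Put $s_0=\langle y_j^2\rangle$ and $u_j(x,s)=[y_j^2-(y_j-h_j^Tx)^2]/(2s)$. Up to a constant, the log-likelihood per node is
$$\ell(\theta)=-\tfrac12\log s-\frac{s_0}{2s}+\big\langle\log(1-p+pe^{u_j})\big\rangle. \tag{2}$$

**Assumption 1.** *$H$ has rank $L$, and $s_{\min}:=\min_x\big\langle\min\{y_j^2,(y_j-h_j^Tx)^2\}\big\rangle>0$.*

The second condition says exactly that $\ell$ is bounded above. Indeed, $\ell\le-\frac12\log s-s_{\min}/(2s)$, whereas if $s_{\min}=0$ then $\ell(x,s,\frac12)\to\infty$ as $s\to0$ at a minimizing $x$. The condition holds with probability one under (1) when $N>L$.

Define $q_j(\theta)=e^{u_j}/(1-p+pe^{u_j})$. The posterior probability that sensor $j$ works is $a_j(\theta)=pq_j(\theta)$. With $G=\langle q_j(y_j-h_j^Tx)h_j\rangle$, differentiation gives
$$s\nabla_x\ell=pG,\qquad 2s^2\partial_s\ell=s_0-2s\langle a_ju_j\rangle-s,\qquad p(1-p)\partial_p\ell=\langle a_j\rangle-p. \tag{3}$$

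## 3. Centralized EM Estimator

For $t\in[0,1]$ and $b\in[0,1]^N$, let
$$f_j(t)=(y_j^2,\ t,\ ty_jh_j,\ th_jh_j^T),\qquad \chi(b)=\langle f_j(b_j)\rangle,\qquad \mathcal C=\chi([0,1]^N).$$
The E-step and the M-step are
$$g_1(\theta)=\chi(a(\theta)),\qquad g_2(\upsilon,p,\psi,\Gamma)=\big(\Gamma^{-1}\psi,\ \upsilon-\psi^T\Gamma^{-1}\psi,\ p\big). \tag{4}$$
Centralized EM iterates $M=g_2\circ g_1$ on parameters with $p>0$, or equivalently $g=g_1\circ g_2$ on statistics. Since the M-step has a unique maximizer, $\ell(M(\theta))>\ell(\theta)$ unless $M(\theta)=\theta$ [2].

The fixed points of $M$ are the points with $p>0$ at which all three expressions in (3) vanish. They are:

- the points of $\mathcal S=\{\theta:\nabla\ell(\theta)=0,\ 0<p<1,\ x\ne0\}$;
- the point $\theta_{\rm LS}$ with $p=1$ and $(x,s)$ the least-squares fit;
- the points $(0,s_0,p)$, if $H^Ty=0$.

The next identity is the form taken here by the Lyapunov property in [6].

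**Lemma 1.** *Under Assumption 1, let $E=\ell\circ g_2$, and let $\chi\in\mathcal C$ have $\Gamma\succ0$. Then, with the derivatives of $\ell$ taken at $g_2(\chi)$,*
$$\dot E(\chi):=\nabla E(\chi)\cdot(g(\chi)-\chi)=s\,\nabla_x\ell^T\Gamma^{-1}\nabla_x\ell+2s^2(\partial_s\ell)^2+p(1-p)(\partial_p\ell)^2. \tag{5}$$
*Thus $\dot E\ge0$, with equality exactly when $g_2(\chi)$ is a fixed point of $M$.*

At $p=0$ the likelihood does not depend on $x$. There its role will be taken by
$$D(x)=\big\langle e^{u_j(x,s_0)}\big\rangle=1+\partial_p\ell(x,s_0,0).$$

**Lemma 2.** *Under Assumption 1, the sets $\mathcal S$ and $\{x:\nabla D(x)=0\}$ are finite.*

Both lemmas are proved in Appendix A.

## 4. The Diffusion-Averaging Distributed EM Estimator

At iteration $k$ the nodes combine their neighbors' messages with a real weight matrix $W_k$.

**Assumption 2.** *Every $W_k$ has unit row sums and unit column sums. There are $C_W>0$ and $\lambda\in(0,1)$ such that $\|W_k\cdots W_n-J\|\le C_W\lambda^{k-n+1}$ for all $k\ge n\ge1$.*

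This covers every fixed matrix allowed in [1]. It also covers doubly stochastic weights on time-varying directed graphs under the usual uniform connectivity conditions [12].

**Assumption 3.** *The stepsizes satisfy $\alpha_1=1>\alpha_2\ge\alpha_3\ge\cdots$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.*

This covers $\alpha_k=\rho/(k+\rho-1)$ for every $\rho>0$. Square summability is not required.

Node $i$ stores a statistic $\phi_{i,k}$ and a soft label $\varphi_{i,k}\in[0,1]$. The DA-DEM recursion of [1] is
$$\phi_{i,k}=\sum_j[W_k]_{ij}\big((1-\alpha_k)\phi_{j,k-1}+\alpha_kf_j(\varphi_{j,k})\big), \tag{6}$$
$$\hat\theta_{i,k+1}=(\hat x_{i,k+1},\hat s_{i,k+1},\hat p_{i,k+1})=g_2(\phi_{i,k}),\qquad \varphi_{i,k+1}=a_i(\hat\theta_{i,k+1}). \tag{7}$$

Call a statistic *admissible* if $\Gamma\succ0$ and its image under $g_2$ has $s>0$ and $0<p<1$. Admissibility can fail, for instance before a node has heard from $L$ sensors. Our results do not depend on what the node does in that case.

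Precisely, a *run* is a sequence satisfying (6), with $\varphi_1\in(0,1)^N$ and $\varphi_k\in[0,1]^N$, for which there is a *start-up time* $k_0\ge1$ such that (7) is applied whenever $k\ge k_0$ and $\phi_{i,k}$ is admissible. All other labels are arbitrary. The algorithm of [1] has $k_0=1$.

## 5. Global Convergence Analysis

Define the smoothed labels
$$b_1=\varphi_1,\qquad b_k=(1-\alpha_k)b_{k-1}+\alpha_k\varphi_k\in(0,1)^N. \tag{8}$$
The network average of the statistics is $\bar\phi_k=\chi(b_k)$. Put $\bar\theta_k=g_2(\bar\phi_k)$ and $\bar p_k=\langle b_{j,k}\rangle$. Unrolling (6) gives
$$\phi_{i,k}=\sum_j\big[\beta^+_{ij,k}f_j(1)+\beta^-_{ij,k}f_j(0)\big],\qquad \sum_{j,\nu}\beta^\nu_{ij,k}=1, \tag{9}$$
where, with $w_k(n)=\alpha_n\prod_{l=n+1}^k(1-\alpha_l)$,
$$\beta^\nu_{ij,k}=\sum_{n=1}^kw_k(n)[W_k\cdots W_n]_{ij}\,\varphi^\nu_{j,n},\qquad b^\nu_{j,k}=\sum_{n=1}^kw_k(n)\varphi^\nu_{j,n}. \tag{10}$$

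It is shown in [1, Theorem 1] that $\phi_{i,k}-\bar\phi_k\to0$. This does not control the M-step when $\bar p_k\to0$. We therefore study the relative error
$$\epsilon_k=\max_{i,j,\nu}\left|\frac{N\beta^\nu_{ij,k}}{b^\nu_{j,k}}-1\right|.$$

**Lemma 3.** *Under Assumptions 1–3, every run satisfies $\epsilon_k\to0$ and $\liminf_kb^\nu_{j,k}/\bar p^\nu_k>0$ for all $j,\nu$.*

The proof is in Appendix B. The lemma leads to our main result, proved in Appendix C.

**Theorem 1.** *Under Assumptions 1–3, consider any run of DA-DEM. From some iteration on, all statistics are admissible, and there is a pair $(x_\infty,s_\infty)$ such that*
$$(\hat x_{i,k},\hat s_{i,k})\to(x_\infty,s_\infty)\quad\text{for every node }i.$$
*If $x_\infty\neq0$, which is always the case when $H^Ty\ne0$, then there is $\theta_\infty=(x_\infty,s_\infty,p_\infty)$ with $\hat\theta_{i,k}\to\theta_\infty$ and $\phi_{i,k}\to g_1(\theta_\infty)$ for every $i$, and one of the following holds:*

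1. *$0<p_\infty<1$ and $\nabla\ell(\theta_\infty)=0$;*
2. *$\theta_\infty=\theta_{\rm LS}$ and $\partial_p\ell(\theta_\infty)\ge0$;*
3. *$p_\infty=0$, $s_\infty=s_0$, $\nabla D(x_\infty)=0$ and $\partial_p\ell(\theta_\infty)\le0$.*

*If $x_\infty=0$, then $s_\infty=s_0$ and $\nabla\ell(0,s_0,p)=0$ for every $p$.*

In each case the limit satisfies the Karush–Kuhn–Tucker conditions for maximizing $\ell$ over $\Theta$. We next identify the stable limits; see Appendix D for the proof.

**Theorem 2.** *Under Assumptions 1–3, let $\theta_\star$ be a fixed point of $M$ with $x_\star\ne0$, and let $\chi_\star=g_1(\theta_\star)$. If $p_\star=1$, assume also that the weights are nonnegative. The following are equivalent.*

*(a) $\theta_\star$ is a local maximum of $\ell$ on $\Theta$.*

*(b) $\theta_\star$ is asymptotically stable for $M$ on $\Theta$.*

*(c) For every $r>0$ there are $\delta>0$ and $k_1$, the same for all runs, with the following property. If $\|\bar\phi_k-\chi_\star\|\le\delta$ for some $k\ge\max\{k_0,k_1\}$, then $\|\bar\phi_n-\chi_\star\|\le r$ for all $n\ge k$, and $\hat\theta_{i,n}\to\theta_\star$ for every $i$.*

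To compare with [1], suppose that $\chi_\star$ is asymptotically stable for $g$. Then (b) holds, because $M^{n+1}=g_2\circ g^n\circ g_1$. Also $x_\star\ne0$, because fixed points with $x=0$ are not isolated. So (c) gives the conclusion of [1, Theorem 2] without its Jacobian hypothesis. If $p_\star=1$ and some weights are negative, that conclusion still follows from Theorem 1, with $k_1$ depending on the run, since the possible limits are then finite in number.

The Jacobian hypothesis does exclude some stable points, as Appendix E shows.

**Proposition 1.** *There are data with $L=2$, satisfying Assumption 1, for which $g$ has an asymptotically stable fixed point with $0<p_\star<1$ and $x_\star\ne0$ whose Jacobian has the eigenvalue $1$.*

## 6. A Constant-Stepsize Variant

A geometric rate can be obtained without giving up global convergence. We use dynamic average consensus [13], a device applied to distributed EM in a different form in [14]. Let $\alpha_1=1$ and $\alpha_k=\alpha$ for $k\ge2$. Node $j$ stores its own $b_{j,k}$ from (8). For $k\ge2$, replace (6) by
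$$\phi_{i,k}=\sum_j[W_k]_{ij}\big(\phi_{j,k-1}+f_j(b_{j,k})-f_j(b_{j,k-1})\big). \tag{11}$$
The first iteration, the local steps (7), the meaning of a run and the message size are unchanged.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $H^Ty\ne0$. There is $\alpha_0>0$, depending only on the data, $C_W$ and $\lambda$, such that the following holds for $0<\alpha\le\alpha_0$ and every run of (11). The statistics are eventually admissible and converge to a common limit. Either $\hat p_{i,k}\to0$ for all $i$, or all $\hat\theta_{i,k}$ converge to one fixed point $\theta_\infty$ of $M$. In the latter case, if the Jacobian of $g$ at $g_1(\theta_\infty)$ has spectral radius below one, the convergence is geometric.*

The proof is in Appendix F. Unlike the guarantee in [3], this one needs no initialization near a fixed point.

## 7. Conclusion

With full-rank regressors, a bounded likelihood and geometric mixing, the DA-DEM estimate of the parameter converges from every initialization for all stepsizes in Assumption 3. Its stable interior limits with nonzero parameter are exactly the local maxima, degenerate or not. We do not claim that the limit is a global maximum, or that no run ends at a saddle point. The threshold $\alpha_0$ in Theorem 3 depends on the data, and that theorem makes no claim about $\hat x_{i,k}$ when $\hat p_{i,k}\to0$.

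## Appendix A. Proofs of Lemmas 1 and 2

**Bounds on the M-step.** For $c\in(0,\infty)^N$, let $x(c)$ minimize $\sum_jc_j(y_j-h_j^Tx)^2$. By Cramer's rule and the Cauchy–Binet formula, $x(c)$ is a convex combination of the solutions $H_I^{-1}y_I$ of the nonsingular $L\times L$ subsystems of $Hx=y$. The coefficients are proportional to $(\det H_I)^2\prod_{j\in I}c_j$; see [15]. Hence $\|x(c)\|\le X$, with $X$ independent of $c$.

Consider $\phi=\sum_j[\beta_j^+f_j(1)+\beta_j^-f_j(0)]$, where
$$\beta_j^\pm>0,\qquad\sum_{j,\nu}\beta_j^\nu=1,\qquad\frac1{2N}\le\beta_j^++\beta_j^-\le\frac3{2N}. \tag{A.1}$$
Then $\Gamma\succ0$, and $g_2(\phi)$ is given by
$$x=x(\beta^+),\qquad s=\sum_j\big[\beta_j^+(y_j-h_j^Tx)^2+\beta_j^-y_j^2\big],\qquad p^\nu=\sum_j\beta_j^\nu. \tag{A.2}$$
So $\phi$ is admissible, and $g_2(\phi)$ lies in the compact convex set
$$\Theta_0=\{\|x\|\le X\}\times[s_{\min}/2,\,3s_0/2]\times[0,1].$$
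The functions $\ell$ and $q_j$ are real-analytic on a neighborhood of $\Theta_0$.

**Proof of Lemma 1.** The formula for $s$ in (A.2) also applies to $\chi$, so $s\ge s_{\min}$. Write $g(\chi)=(s_0,p',\psi',\Gamma')$, and let a dot denote the derivative in the direction $g(\chi)-\chi$.

From $\Gamma x=\psi$ we get $\Gamma\dot x=\psi'-\Gamma'x=pG$. The expression $s=s_0-2\psi^Tx+x^T\Gamma x$ is stationary in $x$, so
$$\dot s=s_0-2\psi'^Tx+x^T\Gamma'x-s=s_0-2s\langle a_ju_j\rangle-s.$$
Finally $\dot p=\langle a_j\rangle-p$. By (3),
$$\dot x=s\Gamma^{-1}\nabla_x\ell,\qquad\dot s=2s^2\partial_s\ell,\qquad\dot p=p(1-p)\partial_p\ell, \tag{A.3}$$
and (5) follows by the chain rule. ∎

**Proof of Lemma 2.** Following [8], we use two published results.

*Curve selection* [16]. If $z$ is an accumulation point of a semianalytic set $Z$, there is a real-analytic curve $\gamma$ with $\gamma(0)=z$ and $\gamma(t)\in Z\setminus\{z\}$ for small $t>0$.

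*Ax's theorem* [7, Theorem 3]. Let $v_1,\dots,v_r$, $r\ge1$, be real-analytic functions on an interval, no nontrivial rational linear combination of which is constant. Then $\mathbb R(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

Ax's theorem has the following consequence.

$(*)$ *If real-analytic functions $u_1,\dots,u_N$ on an interval are all algebraic over $\mathbb K=\mathbb R(e^{u_1},\dots,e^{u_N})$, then they are constant.*

Indeed, take a maximal subfamily $v_1,\dots,v_r$ that is rationally independent modulo constants. Each $e^{u_j}$ is algebraic over $\mathbb R(e^{v_1},\dots,e^{v_r})$, and hence so is each $v_i$. The transcendence degree in Ax's theorem is thus at most $r$, which forces $r=0$.

The set $\mathcal S$ is semianalytic and contained in $\Theta_0$. If it is infinite, curve selection gives a nonconstant analytic arc in $\mathcal S$. Regard $x,s,p$ and $t_j=e^{u_j}$ as functions on this arc, and let $\mathbb K=\mathbb R(t_1,\dots,t_N)$.

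At no point of $\mathcal S$ do all the $u_j$ vanish. Otherwise, with $m_j=h_j^Tx$, we would have $y_jm_j=m_j^2/2$ and $q_j=1$. Then $0=x^TG=-\langle m_j^2\rangle/2$, so $x=0$.

The equation $\partial_p\ell=0$ says that $p$ is a zero of
$$R(Z)=\sum_j\frac{t_j-1}{1+Z(t_j-1)}\in\mathbb K(Z).$$
This rational function is nonzero, because $R'(0)=-\sum_j(t_j-1)^2\ne0$. Thus $p$ is algebraic over $\mathbb K$.

Each $a_j$ belongs to $\mathbb K(p)$. Since $\theta=M(\theta)$, so do the coordinates of $x$, the variance $s$, and therefore each $u_j$. By $(*)$ the $u_j$ are constant, so $\mathbb K=\mathbb R$. Then $p$ is constant, and so are $x$ and $s$. This is a contradiction.

A critical point of $D$ satisfies $x=x(t)$ with $t_j=e^{u_j(x,s_0)}$, so the critical set is bounded. On an analytic arc in this set, the coordinates of $x$ and all the $u_j$ belong to $\mathbb K$. By $(*)$ the arc is constant, so this set is finite too. ∎

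## Appendix B. Proof of Lemma 3

Let $r^\nu_{j,k}=\alpha_k\varphi^\nu_{j,k}/b^\nu_{j,k}\in[0,1]$ and $r_k=\max_{j,\nu}r^\nu_{j,k}$. By (8), $w_k(n)\varphi^\nu_{j,n}\le r_nb^\nu_{j,k}$. Hence (10) and Assumption 2 give
$$\epsilon_k\le C_0\sum_{n=1}^k\mu^{k-n}(r_n+\alpha_n) \tag{B.1}$$
with $C_0=NC_W$ and $\mu=\lambda$.

For use in Appendix F we prove a more general statement. Assume only Assumption 1, the rule (7) for a run, (8), (9), and (B.1) with some $\mu\in(0,1)$. Let the stepsizes be as in Assumption 3, except that their limit $\alpha_\infty$ may be positive. We show that there are $\kappa\in(0,1)$ and $\alpha_*>0$, depending only on the data, $C_0$ and $\mu$, such that $\alpha_\infty\le\alpha_*$ implies
$$\epsilon_k\le\tfrac12,\qquad b^\nu_{j,k}\ge\tfrac12\kappa^2\,\bar p_k^\nu\qquad\text{for all large }k. \tag{B.2}$$
Call an index $k$ *good* if $\epsilon_k\le\frac12$.

*Step 1: most indices are good.* For $n\ge2$ we have $b^\nu_{j,n}(1-r^\nu_{j,n})=(1-\alpha_n)b^\nu_{j,n-1}$. Therefore
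$$r^\nu_{j,n}\le-\log(1-r^\nu_{j,n})=\log b^\nu_{j,n}-\log b^\nu_{j,n-1}-\log(1-\alpha_n).$$
Sum over $n,j,\nu$, use $b^\nu_{j,n}\le1$, and apply (B.1). This gives
$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}\epsilon_k\le\frac{C_0}{1-\mu}\big(\alpha_\infty-2N\log(1-\alpha_\infty)\big).$$
The upper density of indices that are not good is at most twice this bound. For any given $T$ it is below $1/(T+1)$ once $\alpha_\infty$ is small enough. There are then arbitrarily late blocks of $T+1$ consecutive good indices.

*Step 2: labels after a good index.* Let $k\ge k_0$ be good. The coefficients in (9) satisfy (A.1). So all statistics are admissible, $\hat\theta_{i,k+1}\in\Theta_0$, and $\hat p^\nu_{i,k+1}/\bar p^\nu_k\in[\frac12,\frac32]$. Also $\bar\theta_k\in\Theta_0$. The ratios $a_j^+/p^+=q_j$ and $a_j^-/p^-=q_je^{-u_j}$ are smooth and positive on $\Theta_0$. Hence there is $\kappa\in(0,1)$, depending only on the data, with
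$$\varphi^\nu_{j,k+1},\ a^\nu_j(\bar\theta_k)\ \in\ [\kappa\bar p_k^\nu,\ \bar p_k^\nu/\kappa]. \tag{B.3}$$

*Step 3: a long good block never ends.* Suppose that $m,\dots,k-1$ are good, where $k>m\ge k_0$. Fix $j,\nu$ and put $c_n=b^\nu_{j,n}/\bar p^\nu_n$. For $m<n\le k$, (B.3) gives
$$c_n\ge\frac{(1-\alpha_n)c_{n-1}+\alpha_n\kappa}{1-\alpha_n+\alpha_n/\kappa}=(1-\gamma_n)c_{n-1}+\gamma_n\kappa^2,$$
where $\gamma_n=(\alpha_n/\kappa)/(1-\alpha_n+\alpha_n/\kappa)\in[\alpha_n,1]$. With $\tau=\sum_{n=m+1}^k\alpha_n\ge(k-m)\alpha_k$, it follows that
$$c_k\ge\kappa^2(1-e^{-\tau})\ge\kappa^2\frac{\tau}{1+\tau}. \tag{B.4}$$
By (B.3) we also have $\bar p^\nu_k\ge\kappa\bar p^\nu_{k-1}$, so $\varphi^\nu_{j,k}\le\kappa^{-2}\bar p_k^\nu$. Therefore
$$r_k\le\kappa^{-4}\Big(\alpha_k+\frac1{k-m}\Big). \tag{B.5}$$
The same bound holds with $k$ replaced by any index in $(m,k]$. Insert it in (B.1), using $r_n+\alpha_n\le2$ for $n\le m$, to obtain
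$$\epsilon_k\le C_1\Big(\alpha_m+\frac1{k-m}\Big),$$
where $C_1$ depends only on $\kappa$, $C_0$ and $\mu$.

Take $T\ge4C_1$. Choose $\alpha_*<1/(4C_1)$ so small that Step 1 applies to this $T$. There is then $m\ge k_0$ with $C_1\alpha_m\le\frac14$ and $m,\dots,m+T$ good. By induction every $k\ge m$ is good. Since $\tau\to\infty$, (B.4) proves (B.2).

If $\alpha_\infty=0$, then (B.5) and (B.1) give $\epsilon_k\to0$. This proves Lemma 3. ∎

We record one consequence. Under (B.2), the weight vectors $(N\beta^+_{ij,k}/\bar p_k)_j$ and $b_k/\bar p_k$ lie in $[\kappa^2/4,3N/2]^N$ and differ by at most $C\epsilon_k$. The map $x(\cdot)$ is invariant under scaling and Lipschitz on this box. Using (A.2) and the smoothness of the ratios in Step 2, we get, for large $k$,
$$\|\hat\theta_{i,k+1}-\bar\theta_k\|\le C\epsilon_k,\qquad|\varphi^\nu_{j,k+1}-a_j^\nu(\bar\theta_k)|\le C\epsilon_k\,\bar p_k^\nu. \tag{B.6}$$

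## Appendix C. Proof of Theorem 1

We use a standard fact from stochastic approximation (cf. [6, 17]) and include its proof.

**Lemma 4.** *Let $z_k$ be a bounded sequence with set of limit points $\Omega$, satisfying $z_{k+1}=z_k+\alpha_{k+1}(V(z_k)+o(1))$ under Assumption 3. Let $V$ be continuous and $R$ be $C^1$ near $\Omega$. Suppose that $\dot R:=\nabla R\cdot V\ge0$ on $\Omega$, and that $R$ takes finitely many values on $\{z\in\Omega:\dot R=0\}$. Then $\Omega$ is connected and $\dot R=0$ on $\Omega$.*

*Proof.* The set $\Omega$ is connected because $z_{k+1}-z_k\to0$. We have
$$R(z_{k+1})-R(z_k)=\alpha_{k+1}(\dot R(z_k)+o(1)).$$
Suppose that $R(z_k)$ does not converge. Choose a closed interval $I$ of positive length, strictly between its lower and upper limits, that avoids the finitely many values in the hypothesis. By compactness, $\dot R(z_k)$ is bounded away from zero for large $k$ with $R(z_k)\in I$, so $R$ increases at these steps. As the increments tend to zero, $R(z_k)$ eventually cannot cross $I$ downward. This is a contradiction, so $R(z_k)$ converges.

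Suppose that $\dot R(z)>0$ for some $z\in\Omega$. Take a ball about $z$ on which $\dot R\ge\eta>0$. After each late visit to the concentric ball of half the radius, the sequence stays in the larger ball for steps whose sizes sum to at least a fixed positive amount. So $R(z_k)$ increases by a fixed amount infinitely often, contradicting its convergence. ∎

Eventual admissibility was shown in Appendix B. By (B.6) it suffices to study $\bar\theta_k$.

*Step 1: coordinates that extend to $p=0$.* Put $z_k=(\bar p_k,c_k)$, where now $c_k=b_k/\bar p_k\in\mathbb R^N$. By (B.2), the limit points $(p,c)$ of $z_k$ satisfy $\langle c_j\rangle=1$, $c_j\ge\kappa^2/2$ and $pc\in[0,1]^N$. Define
$$\vartheta(p,c)=\Big(x(c),\ s_0-p\big\langle c_j[y_j^2-(y_j-h_j^Tx(c))^2]\big\rangle,\ p\Big).$$
Then $\bar\theta_k=\vartheta(z_k)$, and $\vartheta$ is analytic near $\Omega$, including at $p=0$.

By (B.6), $\varphi_{k+1}/\bar p_k=q(\bar\theta_k)+o(1)$. Substituting in (8) gives the recursion of Lemma 4 with
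$$V(p,c)=\big(p(\langle q_j\rangle-1),\ q-\langle q_j\rangle c\big),\qquad q=q(\vartheta(p,c)).$$
This field is tangent to the hyperplane $\langle c_j\rangle=1$. Along it, $b=pc$ has derivative $a-b$, so $\chi(b)$ has derivative $g(\chi(b))-\chi(b)$ when $p>0$. Put $\Gamma_c=\langle c_jh_jh_j^T\rangle\succ0$, so that $\Gamma=p\Gamma_c$. Then (A.3) and (5) become
$$\dot x=\Gamma_c^{-1}G,\qquad\dot\ell=\frac ps\,G^T\Gamma_c^{-1}G+2s^2(\partial_s\ell)^2+p(1-p)(\partial_p\ell)^2. \tag{C.1}$$
By continuity these identities also hold at $p=0$.

*Step 2: the first Lyapunov function.* Let $\mathcal N$ be the closed set consisting of all points $(x,s_0,0)$ and, if $H^Ty=0$, all points $(0,s_0,p)$. The function $\ell$ is constant on $\mathcal N$.

On $\Omega$ we have $\dot\ell\ge0$, and $\dot\ell=0$ implies $\vartheta(z)\in\mathcal S\cup\{\theta_{\rm LS}\}\cup\mathcal N$. By Lemma 2, $\ell$ takes finitely many values on this union. Apply Lemma 4 with $R=\ell\circ\vartheta$. It shows that $\vartheta(\Omega)$ is a connected subset of the union.

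Thus either $\vartheta(\Omega)\subset\mathcal N$, or $\vartheta(\Omega)$ is a single point of $(\mathcal S\cup\{\theta_{\rm LS}\})\setminus\mathcal N$. In the second case $\bar\theta_k$ converges, and its limit has $x\ne0$.

*Step 3: the second Lyapunov function.* Suppose that $\vartheta(\Omega)\subset\mathcal N$, so that the variance tends to $s_0$. Take $R(p,c)=D(x(c))$.

At points of $\Omega$ with $p=0$ we have $q_j=e^{u_j(x,s_0)}$, hence $G=s_0\nabla D(x)$. By (C.1),
$$\dot R=s_0\nabla D^T\Gamma_c^{-1}\nabla D.$$
At any other point of $\Omega$ we have $x=0$ and $H^Ty=0$, so $\nabla D(x)=H^Ty/(Ns_0)=0$ and $\dot R=0$. Therefore $\dot R\ge0$ on $\Omega$, with equality only where $\nabla D=0$.

By Lemmas 2 and 4, the limit points of $x(c_k)$ form a connected subset of a finite set. So $x(c_k)$ converges to a critical point $x_\infty$ of $D$. If $x_\infty\ne0$, the definition of $\mathcal N$ forces $\bar p_k\to0$. If $x_\infty=0$, then $\nabla D(0)=0$ gives $H^Ty=0$, and every $(0,s_0,p)$ is stationary.

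*Step 4: signs at the boundary.* Suppose that $\bar\theta_k\to\theta_\infty$. If $p_\infty=0$, then (8) and (B.6) give
$$\bar p_{k+1}/\bar p_k=1+\alpha_{k+1}\big(\partial_p\ell(\theta_\infty)+o(1)\big).$$
A positive derivative would make $\bar p_k$ eventually increasing, which is impossible for a positive sequence tending to zero. If $p_\infty=1$, then $\partial_p\ell(\theta_\infty)=1-\langle e^{-u_j}\rangle$, and
$$\bar p^-_{k+1}/\bar p^-_k=1+\alpha_{k+1}\big(-\partial_p\ell(\theta_\infty)+o(1)\big).$$
The same reasoning gives $\partial_p\ell(\theta_\infty)\ge0$.

Finally, $\varphi_k\to a(\theta_\infty)$. Since $\sum_k\alpha_k=\infty$, also $b_k\to a(\theta_\infty)$. Together with $\epsilon_k\to0$, this gives $\phi_{i,k}\to g_1(\theta_\infty)$. ∎

## Appendix D. Proof of Theorem 2

By Lemma 2, $\theta_\star$ is an isolated fixed point of $M$. Put $\ell_\star=\ell(\theta_\star)$ and $K=\{\chi\in\mathcal C:\|\chi-\chi_\star\|\le r\}$. It suffices to consider small $r$. We may thus assume that $g$ and $E$ are analytic on the ball of radius $2r$ about $\chi_\star$, and that $\Gamma\succ0$, $s>0$, $p>0$ and $x\neq0$ there, with $p<1$ if $p_\star<1$. We may also assume that $\theta_\star$ is the only fixed point of $M$ in $g_2(K)$.

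Since $w_k(n)\le\alpha_n$, (10) gives
$$\|\phi_{i,k}-\bar\phi_k\|\le C\sum_{n\le k}\lambda^{k-n}\alpha_n\to0,$$
uniformly over all runs. Hence there is an index, the same for all runs, beyond which $\bar\phi_k\in K$ implies that all statistics are admissible. When $p_\star=1$, the requirement $\hat p_{i,k+1}<1$ holds because the weights are nonnegative and $W_k\cdots W_1$ is eventually positive, so that $\beta^-_{ij,k}>0$.

For such $k\ge k_0$ with $\bar\phi_k\in K$, we therefore have, uniformly over runs,
$$\bar\phi_{k+1}=(1-\alpha_{k+1})\bar\phi_k+\alpha_{k+1}\big(g(\bar\phi_k)+o(1)\big), \tag{D.1}$$
$$E(\bar\phi_{k+1})-E(\bar\phi_k)=\alpha_{k+1}\big(\dot E(\bar\phi_k)+o(1)\big). \tag{D.2}$$

*(a) implies (b).* The maximum is strict. Indeed, any nearby point with the same value would be another local maximum, and hence a fixed point.

Let $U$ be the intersection of $\Theta$ with a small closed ball about $\theta_\star$. Choose it so that $U$ contains no other fixed point, $\ell<\ell_\star$ on $U\setminus\{\theta_\star\}$, and $\|g_1(\theta)-\chi_\star\|\le r/2$ on $U$. The sets $U_\varepsilon=\{\theta\in U:\ell(\theta)\ge\ell_\star-\varepsilon\}$ form a neighborhood base at $\theta_\star$.

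For small $\varepsilon$, continuity gives $M(U_\varepsilon)\subset U$, and ascent then gives $M(U_\varepsilon)\subset U_\varepsilon$. Every limit point $\theta$ of an orbit in $U_\varepsilon$ satisfies $\ell(M(\theta))=\ell(\theta)$. It is therefore a fixed point and equals $\theta_\star$.

*(b) implies (a).* The likelihood is nondecreasing along orbits of $M$, and all nearby orbits tend to $\theta_\star$.

*(a) implies (c).* Choose $\varepsilon$ so that $U_\varepsilon$ lies in the ball concentric with $U$ of half the radius. The compact set
$$K_\varepsilon=\{\chi\in K:g_2(\chi)\in U_\varepsilon\}$$
is a neighborhood of $\chi_\star$ in $\mathcal C$. Let $\bar\phi_k\in K_\varepsilon$, with $k\ge k_0$ large. Then $\|g(\bar\phi_k)-\chi_\star\|\le r/2$, so (D.1) gives $\bar\phi_{k+1}\in K$. Since the step is small, $g_2(\bar\phi_{k+1})\in U$.

If $E(\bar\phi_k)\ge\ell_\star-\varepsilon/2$, smallness of the step also gives $E(\bar\phi_{k+1})\ge\ell_\star-\varepsilon$. Otherwise $\bar\phi_k$ lies in the compact set $\{\chi\in K_\varepsilon:E\le\ell_\star-\varepsilon/2\}$. By Lemma 1, $\dot E$ has a positive minimum there, so $E$ increases by (D.2).

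In both cases $\bar\phi_{k+1}\in K_\varepsilon$. The run thus stays in $K_\varepsilon$. By Theorem 1 its estimates converge to a fixed point in $g_2(K)$, which must be $\theta_\star$.

*(c) implies (a).* Suppose that (c) holds and (a) fails. Choose $\theta'$ with $0<p'<1$, $\ell(\theta')>\ell_\star$ and $\|g_1(\theta')-\chi_\star\|\le\delta$. For large $k$, consider a run with $k_0=k$ and $\varphi_n=a(\theta')$ for all $n\le k$. It satisfies $\bar\phi_k=g_1(\theta')$, so $E(\bar\phi_k)\ge\ell(\theta')$.

By (c), the run stays in $K$ and $E(\bar\phi_n)\to\ell_\star$. Fix a closed interval $I\subset(\ell_\star,\ell(\theta'))$ of positive length. By Lemma 1, $\dot E$ is bounded below by a positive constant on $\{\chi\in K:E(\chi)\in I\}$. If $k$ is large enough, (D.2) prevents $E(\bar\phi_n)$ from crossing $I$ downward. This is a contradiction. ∎

## Appendix E. Proof of Proposition 1

For a large integer $n$, take $n$ copies of a group of eight sensors with $h=(1,0)^T$ and observations
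$$n+1,\quad n-1,\quad1,\quad1,\quad1,\quad-1,\quad-1,\quad-1.$$
Add two sensors with $h=(0,1)^T$ and observations $\pm t$, where $t\in[1,2]$ will be chosen below. Assumption 1 holds, since no observation is zero and $y$ is not in the range of $H$.

Write $x_1=n+\xi$, $\zeta=(\xi,s,p)$ and $v=x_2^2$. Up to a constant,
$$N\ell=nB_n(\zeta)-\log s-t^2/s+\log P,$$
where $B_n$ is the log-likelihood of one group and
$$P=(1-p)^2+2p(1-p)e^{-v/(2s)}\cosh(t\sqrt v/s)+p^2e^{-v/s}.$$
The function $P$ is analytic in $v$ and equals $1$ at $v=0$.

As $n\to\infty$, $B_n$ converges in $C^2$ near $\zeta_\infty=(0,1,\frac14)$ to
$$2\log p+6\log(1-p)-4\log s-(4+\xi^2)/s.$$
This limit has a nondegenerate maximum at $\zeta_\infty$. Hence, for large $n$, the restriction of $\ell$ to $v=0$ has a nondegenerate local maximum $\zeta_n(t)$. It is continuous in $t$ and tends to $\zeta_\infty$ uniformly on $[1,2]$.

We have
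$$\partial_v\log P\big|_{v=0}=\frac p{s^2}\big[(1-p)t^2-s\big].$$
At $\zeta_n(t)$ the bracket is negative for $t=1$ and positive for $t=2$. Choose $t=t_n$ at which it vanishes. Then $t_n^2\to\frac43$, and the gradient of $\ell$ in $(\zeta,v)$ vanishes at $(\zeta_n(t_n),0)$. The coefficient of $v^2$ in $\log P$ tends to
$$\frac38\Big(\frac18-\frac13+\frac2{27}\Big)+\frac1{32}=-\frac{11}{576}.$$

In the Hessian of $N\ell$ with respect to $(\zeta,v)$, the $\zeta$ block is at most $-\eta nI$ for some $\eta>0$. The mixed entries are bounded, and the last diagonal entry tends to $-11/288$. The Hessian is therefore negative definite for large $n$. So $\ell$ has a strict local maximum $\theta_\star$ with $x_2=0$, $x_1\neq0$ and $0<p_\star<1$.

In the original variables, the row of $\nabla^2\ell(\theta_\star)$ belonging to $x_2$ is zero. The Jacobian of $M$ at $\theta_\star$ is $I+I_c^{-1}\nabla^2\ell(\theta_\star)$, where $I_c\succ0$ is the complete-data information [2]. It therefore has the eigenvalue $1$. The Jacobians of $g_2\circ g_1$ and $g_1\circ g_2$ have the same nonzero eigenvalues. Finally, $\theta_\star$ is asymptotically stable for $M$ by Theorem 2, and so is $g_1(\theta_\star)$ for $g$, since $g^{m+1}=g_1\circ M^m\circ g_2$. ∎

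## Appendix F. Proof of Theorem 3

Throughout, the constants $C$ and $\eta$ do not depend on $\alpha$ or on the run.

*Step 1: relative consensus.* With the convention $b^+_{j,0}=b^-_{j,0}=0$, the representation (9) holds with
$$\beta^\nu_{ij,k}=\sum_{n=1}^k[W_k\cdots W_n]_{ij}\,(b^\nu_{j,n}-b^\nu_{j,n-1}). \tag{F.1}$$
Let $\mu=(1+\lambda)/2$, and take $\alpha\le\frac12$ so small that $\lambda/(1-\alpha)\le\mu$. Since $b^\nu_{j,n}\le(1-\alpha)^{-(k-n)}b^\nu_{j,k}$,
$$\epsilon_k\le C\sum_{n=1}^k\mu^{k-n}\delta_n,\qquad\delta_n:=\max_{j,\nu}\frac{|b^\nu_{j,n}-b^\nu_{j,n-1}|}{b^\nu_{j,n}}\le r_n+2\alpha_n. \tag{F.2}$$
Thus (B.1) holds. For small $\alpha$, Appendix B gives admissibility, (B.2), (B.3) and (B.6) from some index $m$ on.

*Step 2: ascent.* Let $\Delta(b,a)$ be the average over $j$ of the Kullback–Leibler divergence of the Bernoulli law with mean $b_j$ from that with mean $a_j$. We use the free energy of Neal and Hinton [18],
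$$F(b)=\max_\theta\big[\ell(\theta)-\Delta(b,a(\theta))\big].$$
The maximum is attained at $g_2(\chi(b))$, and $F\le\sup\ell<\infty$. Write $a=a(\bar\theta_k)$. Evaluating the bracket for $b_{k+1}$ at $\bar\theta_k$, and using the convexity of $\Delta$ in its first argument, gives
$$F(b_{k+1})-F(b_k)\ge\alpha\big[\Delta(b_k,a)-\Delta(\varphi_{k+1},a)\big].$$

Put $\omega_k=\bar p_k^+\bar p_k^-$ and $d_k=\|\varphi_{k+1}-b_k\|/\omega_k$. For $k\ge m$, each of $b^\nu_{j,k}$, $\varphi^\nu_{j,k+1}$ and $a_j^\nu$ lies between two constant multiples of $\bar p_k^\nu$. The second derivative of the Bernoulli divergence in its first argument $t$ is $1/(t(1-t))$. So both divergences above are comparable to the corresponding squared distances divided by $\omega_k$. By (B.6), $\|\varphi_{k+1}-a\|\le C\epsilon_k\omega_k$. Hence, for some $\eta>0$,
$$F(b_{k+1})-F(b_k)\ge\alpha\,\omega_k(\eta d_k^2-C\epsilon_k^2). \tag{F.3}$$

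For $k\ge m$ we also have $\delta_{k+1}\le C\alpha d_k$ and $\omega_{k+1}\le(1+\alpha/\kappa)^2\omega_k$. Take $\alpha$ so small that $\mu(1+\alpha/\kappa)\le\mu':=(1+\mu)/2$. Then (F.2) gives
$$\sqrt{\omega_k}\,\epsilon_k\le C_m\mu^k+C\alpha\sum_{n=m}^{k-1}(\mu')^{k-1-n}\sqrt{\omega_n}\,d_n,$$
where $C_m$ may depend on $m$. By Young's convolution inequality, for every $K\ge m$,
$$\sum_{k=m}^K\omega_k\epsilon_k^2\le C_m'+C\alpha^2\sum_{k=m}^K\omega_kd_k^2.$$
Sum (F.3) and use the upper bound on $F$. For small $\alpha$, both $\sum_k\omega_kd_k^2$ and $\sum_k\omega_k\epsilon_k^2$ are finite. Therefore $b_{k+1}-b_k\to0$ and $a(\bar\theta_k)-b_k\to0$.

*Step 3: convergence.* Let $b$ be a limit point of $b_k$ other than $\mathbf 0$ and $\mathbf 1$. By (B.2), $b\in(0,1)^N$, and by Step 2, $b=a(g_2(\chi(b)))$. Since $H^Ty\ne0$, this means $b\in a(\mathcal S)$. The set of limit points is thus finite by Lemma 2. It is also connected, so $b_k$ converges to some $b_\infty$.

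By (F.1),
$$\|\phi_{i,k}-\bar\phi_k\|\le C\sigma_k,\qquad\sigma_k:=\lambda^k+\sum_{n=2}^k\lambda^{k-n}\|b_n-b_{n-1}\|\to0.$$
Hence all statistics converge to $\chi(b_\infty)$. If $b_\infty=\mathbf 0$, then $\hat p_{i,k}\to0$. Otherwise the estimates converge to $\theta_\infty=g_2(\chi(b_\infty))\in\mathcal S\cup\{\theta_{\rm LS}\}$.

*Step 4: rate.* In the latter case, the Jacobian of $\Phi=a\circ g_2\circ\chi$ at $b_\infty$ has the same nonzero eigenvalues as that of $g$ at $g_1(\theta_\infty)$. Suppose that its spectral radius is below one. Choose a norm and $\varrho<1$ such that $\|\Phi(b)-b_\infty\|\le\varrho\|b-b_\infty\|$ near $b_\infty$. Use this norm in $\sigma_k$ and in $e_k=\|b_k-b_\infty\|$.

For large $k$ we have $\|\varphi_k-b_\infty\|\le\varrho e_{k-1}+C\sigma_{k-1}$. Therefore
$$e_k\le\big(1-\alpha(1-\varrho)\big)e_{k-1}+C\alpha\sigma_{k-1},\qquad\sigma_k\le(\lambda+C\alpha)\sigma_{k-1}+2\alpha e_{k-1}.$$
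For small $\alpha$, the quantity $e_k+\frac{1-\varrho}4\sigma_k$ thus contracts by the factor $1-\alpha(1-\varrho)/2$ at each step. Since $g_2$ is Lipschitz near the limit, the estimates converge geometrically. There are finitely many possible limits, so one threshold $\alpha_0$ serves for all of them. ∎

## References

[1] S. Silva Pereira, R. López-Valcarce and A. Pagès-Zamora, "Parameter estimation in wireless sensor networks with faulty transducers: a distributed EM approach," *Signal Processing*, vol. 144, 2018.

[2] A. P. Dempster, N. M. Laird and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Stat. Soc. B*, vol. 39, pp. 1–38, 1977.

[3] F. L. Andrade, M. A. T. Figueiredo and J. Xavier, "Distributed Banach-Picard iteration: application to distributed EM and distributed PCA," arXiv:2106.10665, 2021.

[4] G. Morral, P. Bianchi and J. Jakubowicz, "On-line gossip-based distributed expectation maximization algorithm," in *Proc. IEEE Statistical Signal Process. Workshop*, 2012.

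[5] W. Xu, F. Quitin, M. Leng, W. P. Tay and S. G. Razul, "Distributed localization of a RF target in NLOS environments," arXiv:1408.3195, 2014.

[6] B. Delyon, M. Lavielle and E. Moulines, "Convergence of a stochastic approximation version of the EM algorithm," *Ann. Statist.*, vol. 27, pp. 94–128, 1999.

[7] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[8] Wang, preprint on the finiteness of the critical set of homoscedastic Gaussian mixtures, 2026; cited as described in [9, 10].

[9] C. Améndola and J. I. Rodriguez, "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite," arXiv:2608.28558, 2026.

[10] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334, 2026.

[11] A. Balanov and T. Bendory, "Global convergence of EM for univariate Gaussian mixtures with free weights," arXiv:2612.34252, 2026.

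[12] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, pp. 2506–2517, 2009.

[13] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, pp. 322–329, 2010.

[14] R. Altilio, P. Di Lorenzo and M. Panella, "Distributed data clustering over networks," *Pattern Recognition*, vol. 93, 2019.

[15] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, pp. 165–170, 1990.

[16] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[17] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer, pp. 1–68, 1999.

[18] R. M. Neal and G. E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, Kluwer, pp. 355–368, 1998.
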